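\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\XM}{X_{\lceil M\rceil}}
\newcommand{\hn}[1]{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}
\newcommand{\hs}[2]{\langle\kern-0.25ex\langle #1,#2\rangle\kern-0.25ex\rangle}
\newcommand{\pn}[1]{\Vert #1\Vert_{P}}

\begin{document}

\title{\bf A Short Proof of the Karhunen-Lo\`eve Theorem for Multivariate Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal component analysis for functional data on different dimensional domains rests on the multivariate Karhunen-Lo\`eve Theorem of Happ and Greven. The usual proofs of such theorems first expand the covariance function, using Mercer's Theorem. This paper gives a direct proof for centered, measurable, mean square continuous data on compact domains. The root mean square truncation error at a point is a distance to the span of the leading scores, so it varies no faster than the process. Its integrated square tends to zero, and uniform convergence follows from a finite cover. The convergence holds on the support of Lebesgue measure, which is the entire domain for intervals, images and all other domains to which the original proof applies. An example shows that no point outside the support can be included in general. The proof uses neither Mercer's Theorem, nor the theorems of Dini and Arzel\`a-Ascoli, nor reproducing kernel Hilbert spaces. The Mercer expansion on the support, cross-covariances included, is a corollary.
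\end{abstract}

\section{Introduction}

Many studies record several functions for each subject, and these functions need not share a domain. \citet{HG} developed multivariate functional principal component analysis (MFPCA) for such data. Its foundation is a Karhunen-Lo\`eve Theorem (their Prop.~4): the expansion of the data in the eigenfunctions of the covariance operator has uncorrelated scores and converges in mean square, uniformly in the arguments.

To see where the difficulty lies, think of an observation made up of a curve and an image, and reconstruct it from its first $M$ scores. Integrated over all time points and pixels, the mean squared error tends to zero. This is true for any orthonormal basis. The theorem says more, namely that for the eigenbasis the error becomes small even at the worst time point and the worst pixel. What has to be excluded is an error that concentrates in ever narrower spikes.

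Existing proofs exclude this by way of the theorem of \citet{Mercer}, which is reached along two main routes. The classical one shows that the remainders of the kernel series are nonnegative on the diagonal, deduces that the series converges uniformly in each variable separately, identifies its limit, and applies Dini's Theorem. It is followed by \citet{HG} and, for Hilbert space valued processes, by \citet{SWP}; see \citet{HE} for a textbook account. The second route constructs the reproducing kernel Hilbert space of the covariance, shows that the rescaled eigenfunctions form an orthonormal basis of it, expands the kernel pointwise in this basis, and again obtains uniformity from Dini's Theorem \citep[cf.][]{CDT,SS,Gheondea}. It leads to Karhunen-Lo\`eve expansions under very weak assumptions \citep{Steinwart}. Recent expositions continue to rely on Mercer's Theorem \citep{Alexanderian}.

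The point of this paper is that spikes can be excluded directly. The reconstruction $\XM(t)$ is the best linear predictor of $X(t)$ from the first $M$ scores. In particular, it does at least as well as the reconstruction $\XM(s)$ at any other point $s$. Writing $\pn{\cdot}$ for the root mean square, this gives
\[
\pn{X(t)-\XM(t)}\le \pn{X(t)-X(s)}+\pn{X(s)-\XM(s)}.
\]
The first term on the right does not involve $M$ and is small for all $s$ near $t$. The second is small for some $s$ near $t$, because the integrated error is small. Uniform convergence is thus obtained in one step, without first proving pointwise convergence.

The ingredients of this argument are known. Treating the elements as one function on the disjoint union of their domains is the continuous form of the concatenation in \citet[Chapter~8.5]{RS}. The closest work is that of \citet[Lemma~3 and Thm.~9]{SaSch}, where the projection property and the integrated error appear in the language of kernel approximation and the truncation error is called a generalized power function. They take Mercer's Theorem as their starting point. \citet{CV} uses equicontinuity of the diagonal partial sums of a kernel series, as a condition on a prescribed eigensystem, to pass from integrated to uniform convergence. What is added here is that the projection property is available before any convergence is known and itself supplies the equicontinuity. Mercer's Theorem can then be left out.

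Section~\ref{sec:theory} fixes the setting and states the Karhunen-Lo\`eve Theorem, including a restriction to the support of Lebesgue measure that is implicit in the original proof and cannot be removed. Section~\ref{sec:mfpca} treats finite expansions, and Section~\ref{sec:disc} compares the argument with earlier ones. All proofs are collected after the references.

\section{Theoretical Foundations}
\label{sec:theory}

\subsection{Setting and Notation}

Let $\T_j\subset\R^{d_j}$, $j=1,\ldots,p$, be compact sets of positive Lebesgue measure, and let $X^{(j)}$ be a real random function with realizations in $L^2(\T_j)$, defined on a probability space $(\Omega,\mathcal{A},P)$. For $\bt=(t_1,\ldots,t_p)\in\T:=\T_1\times\cdots\times\T_p$ write
\[
X(\bt)=\big(X^{(1)}(t_1),\ldots,X^{(p)}(t_p)\big)\in\R^p.
\]

Let $\D$ be the disjoint union of $\T_1,\ldots,\T_p$. It is a compact space, and it carries the finite measure $|\cdot|$ that equals $d_j$-dimensional Lebesgue measure on $\T_j$. A vector $f=(f^{(1)},\ldots,f^{(p)})$ is identified with the real function on $\D$ that equals $f^{(j)}$ on $\T_j$. Thus $f(t)$ is a number for $t\in\D$, whereas $f(\bt)$ is a vector for $\bt\in\T$. In this notation
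\[
\HH:=L^2(\T_1)\times\cdots\times L^2(\T_p)=L^2(\D),\qquad
\hs{f}{g}:=\sum\nolimits_{j=1}^p\langle f^{(j)},g^{(j)}\rangle_2=\int_\D f(t)g(t)\,\mathrm{d}t.
\]
The norm of $\HH$ is $\hn{\cdot}$, the Euclidean norm is $\Vert\cdot\Vert$, and $\pn{Y}:=(\E Y^2)^{1/2}$ is the norm of $L^2(P)$. The following is assumed throughout:
\begin{gather}
X \text{ is jointly measurable on } \Omega\times\D,\quad \E X(t)=0 \text{ and } \pn{X(t)}<\infty \text{ for all } t\in\D, \tag{A1}\label{A1}\\
t\mapsto X(t) \text{ is continuous from } \D \text{ to } L^2(P). \tag{A2}\label{A2}
\end{gather}
The covariance function is $C(s,t):=\E[X(s)X(t)]$, with restriction $C_{ij}$ to $\T_i\times\T_j$, and the covariance operator is
\[
(\Gamma f)(t):=\int_\D C(s,t)f(s)\,\mathrm{d}s,\qquad f\in\HH,\ t\in\D.
\]

This covers the setting of \citet{HG}. Joint measurability is the usual convention behind their interchanges of expectations and integrals. They require $C_{ij}(s,t)$ to be uniformly continuous in $t$, uniformly in $s$, and this implies \eqref{A2} because
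\[
\pn{X(s)-X(t)}^2=[C_{jj}(s,s)-C_{jj}(s,t)]+[C_{jj}(t,t)-C_{jj}(t,s)],\qquad s,t\in\T_j.
\]
Their boundedness condition on the $C_{ij}$ need not be assumed separately.

Finally, let $\T_j^+$ be the \emph{support} of Lebesgue measure on $\T_j$, i.e.\ the set of points all of whose neighbourhoods in $\T_j$ have positive measure. It is closed and hence compact. Denote the product of the $\T_j^+$ by $\T^+$ and their disjoint union by $\D^+$. One has $\T^+=\T$ whenever each $\T_j$ is the closure of its interior, e.g.\ for intervals and rectangles.

\subsection{The Karhunen-Lo\`eve Theorem}

The first proposition provides the eigenfunctions.

\begin{prop}\label{prop:Gamma}
Assume \eqref{A1} and \eqref{A2}. For all $f,g\in\HH$ and every $t\in\D$,
\begin{equation}\label{eq:Gamma}
(\Gamma f)(t)=\E\big[\hs{X}{f}X(t)\big],\qquad
\hs{\Gamma f}{g}=\E\big[\hs{X}{f}\hs{X}{g}\big].
\end{equation}
The function $\Gamma f$ is continuous, and $\Gamma$ is a self-adjoint, positive and compact operator on $\HH$.
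\end{prop}

The Hilbert-Schmidt Theorem states that a compact self-adjoint operator on a separable Hilbert space has an orthonormal basis of eigenvectors \citep[Thm.~VI.16]{ReedSimon}. Fix any such basis $(\psi_m)_{m\in\mathbb{N}}$ of $\HH$, in any order, with $\Gamma\psi_m=\nu_m\psi_m$ and $\nu_m\ge0$. For $\nu_m>0$, point values of $\psi_m$ refer to its continuous version $\nu_m^{-1}\Gamma\psi_m$. For $\nu_m=0$, any real valued version may be used. Define the scores and the truncated expansion by
\[
\rho_m:=\hs{X}{\psi_m},\qquad \XM:=\sum\nolimits_{m=1}^M\rho_m\psi_m.
\]

\begin{prop}[Multivariate Karhunen-Lo\`eve Theorem]\label{prop:KL}
Assume \eqref{A1} and \eqref{A2}. Then $X=\sum_{m=1}^\infty\rho_m\psi_m$ in $\HH$, with $\E\rho_m=0$ and $\operatorname{Cov}(\rho_m,\rho_n)=\nu_m\delta_{mn}$, and
\[
\sup_{\bt\in\T^+}\E\Big\Vert X(\bt)-\sum\nolimits_{m=1}^M\rho_m\psi_m(\bt)\Big\Vert^2\to0\qquad\text{for }M\to\infty.
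\]
In particular, the convergence is uniform on all of $\T$ if every ball in each $\T_j$ has positive measure.
\end{prop}

Terms with $\nu_m=0$ vanish almost surely and may be deleted. The result therefore includes the customary form of the expansion, in which only the positive eigenvalues are listed, in decreasing order.

\citet{HG} state uniform convergence on $\T$ for arbitrary compact domains. The proof of their Prop.~3, on which their theorem depends, divides by the measure of a small ball around an arbitrary point of $\T_j$, and so presupposes $\T^+=\T$. Such support conditions are familiar for Mercer's Theorem \citep[cf.][]{SS}. No proof can avoid this one, since the statement is false at every point that Prop.~\ref{prop:KL} leaves out.

\begin{prop}\label{prop:sharp}
For every $\bt\in\T\setminus\T^+$ there is an $X$ satisfying \eqref{A1} and \eqref{A2}, with bounded and Lipschitz continuous $C_{ij}$, such that $\E\Vert X(\bt)-\XM(\bt)\Vert^2=1$ for all $M$.
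\end{prop}

The expansion of the covariance function now follows from that of the process. The case $i=j$ corresponds to Prop.~3 of \citet{HG}.

\begin{prop}[Mercer's Theorem]\label{prop:Mercer}
Assume \eqref{A1} and \eqref{A2}. For all $i,j=1,\ldots,p$,
\[
C_{ij}(s,t)=\sum\nolimits_{m=1}^\infty\nu_m\psi_m^{(i)}(s)\psi_m^{(j)}(t),
\]
with absolute and uniform convergence on $\T_i^+\times\T_j^+$.
\end{prop}

\textbf{Extensions:} A weighted scalar product $\sum_j w_j\langle f^{(j)},g^{(j)}\rangle_2$ with $w_j>0$ amounts to multiplying the measure on $\T_j$ by $w_j$. The proofs of Prop.~\ref{prop:Gamma}--\ref{prop:Mercer} apply to this measure without change.

\section{Univariate and Multivariate FPCA for Finite Expansions}
\label{sec:mfpca}

The estimation algorithm of \citet{HG} is based on their Prop.~5, which links the expansion of $X$ to the expansions of its elements. They derive it from the theory of integral equations. It can also be read off from \eqref{eq:Gamma} by standard linear algebra. Let $\Gamma^{(j)}$ be the covariance operator of $X^{(j)}$, with eigenvalues $\lambda_m^{(j)}$, orthonormal eigenfunctions $\phi_m^{(j)}$ and scores $\xi_m^{(j)}$. An expansion is called \emph{finite} if only finitely many eigenvalues are positive, and only these are listed in this section.

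\begin{prop}\label{prop:finite}
Assume \eqref{A1} and \eqref{A2}. The expansion of $X$ is finite if and only if the expansions of all $X^{(j)}$ are finite. In that case, let $M$ and $M_j$ be their lengths.
\begin{enumerate}
\item With multiplicities, the positive eigenvalues of $\Gamma^{(j)}$ are those of the $M\times M$ matrix $A^{(j)}$ with entries $(\nu_m\nu_n)^{1/2}\langle\psi_m^{(j)},\psi_n^{(j)}\rangle_2$. Hence $M_j\le M$. Given associated orthonormal eigenvectors $u_m$ of $A^{(j)}$, one may take
\[
\phi_m^{(j)}=\big(\lambda_m^{(j)}\big)^{-1/2}\sum\nolimits_{n=1}^M\nu_n^{1/2}[u_m]_n\psi_n^{(j)},\qquad
\xi_m^{(j)}=\sum\nolimits_{k=1}^M\rho_k\langle\psi_k^{(j)},\phi_m^{(j)}\rangle_2.
\]
\item With multiplicities, the positive eigenvalues of $\Gamma$ are those of the covariance matrix $Z$ of the vector $\xi$ of all $M_+:=\sum_jM_j$ univariate scores. Hence $M\le M_+$. Given associated orthonormal eigenvectors $c_m$ of $Z$, with blocks $[c_m]^{(j)}\in\R^{M_j}$, one may take
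\[
\psi_m^{(j)}=\sum\nolimits_{n=1}^{M_j}[c_m]_n^{(j)}\phi_n^{(j)},\qquad \rho_m=c_m^\top\xi.
\]
\end{enumerate}
The identities between functions hold in $L^2(\T_j)$ and, by continuity, at every point of $\T_j^+$.
\end{prop}

\section{Discussion and Outlook}
\label{sec:disc}

Passing to the disjoint union $\D$ removes the multivariate bookkeeping, but on its own it would only reduce the theorem to Mercer's Theorem on $\D$. The simplification comes from inequality \eqref{eq:key} below. On the classical route, it replaces the positivity of the remainder on the diagonal, the convergence of the kernel series, the identification of its limit and Dini's Theorem. On the second route, it replaces the reproducing kernel Hilbert space, the completeness of the rescaled eigenfunctions in that space, the pointwise expansion of the kernel and Dini's Theorem. The transfer from the kernel to the process, which both routes need at the end, disappears as well. Apart from elementary facts on Hilbert spaces, the proof uses Fubini's Theorem, dominated convergence and the Hilbert-Schmidt Theorem. The last of these is needed to state the result and says nothing about convergence at individual points.

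The proof also yields an explicit bound, \eqref{eq:bound}, for the uniform error in terms of the unexplained variance $\tau_M=\sum_{m>M}\nu_m$, the quantity commonly used to choose $M$. Rates in terms of $\tau_M$ for differentiable kernels were obtained by \citet{Takhanov}. All results here concern the true eigenfunctions. The asymptotic theory of the estimators \citep[Prop.~6 and~7]{HG} is not revisited, and it would be interesting to know whether an approximate form of \eqref{eq:key} is useful there.

\section*{Proofs of Propositions}

\begin{proof}[Proof of Prop.~\ref{prop:Gamma}]
By \eqref{A2} and compactness of $\D$, the quantity $\E\hn{X}^2=\int_\D\pn{X(t)}^2\,\mathrm{d}t$ is finite. Together with the Cauchy-Schwarz inequality this justifies Fubini's Theorem, which gives \eqref{eq:Gamma}. The first identity and \eqref{A2} show that $\Gamma f$ is continuous. The second shows that $\Gamma$ is bounded, self-adjoint and positive.

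Let $\Pi_M$ be the projection onto the first $M$ vectors of any orthonormal basis of $\HH$. For each realization, $\hn{X-\Pi_MX}$ tends to zero and is at most $\hn{X}$. By dominated convergence,
\begin{equation}\label{eq:tau}
\tau_M:=\E\hn{X-\Pi_MX}^2\to0.
\end{equation}
For unit vectors $f,g\in\HH$, \eqref{eq:Gamma} gives
\[
\big|\hs{(\Gamma-\Gamma\Pi_M)f}{g}\big|=\big|\E\big[\hs{X-\Pi_MX}{f}\hs{X}{g}\big]\big|\le\big(\tau_M\,\E\hn{X}^2\big)^{1/2}.
\]
So $\Gamma$ is a norm limit of operators of finite rank and hence compact.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:KL}]
The expansion holds in $\HH$ because $(\psi_m)$ is an orthonormal basis, and $\E\rho_m=0$ by Fubini's Theorem. By \eqref{eq:Gamma},
\begin{equation}\label{eq:moments}
\E[\rho_m\rho_n]=\nu_m\delta_{mn},\qquad \E[\rho_mX(t)]=\nu_m\psi_m(t)\quad\text{for every }t\in\D.
\end{equation}
(If $\nu_m=0$, the first identity gives $\rho_m=0$ almost surely, so both sides of the second vanish.) Put $e_M(t):=\pn{X(t)-\XM(t)}$. By Fubini's Theorem and \eqref{eq:tau} for the basis $(\psi_m)$,
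\[
\int_\D e_M(s)^2\,\mathrm{d}s=\tau_M\to0.
\]

\begin{enumerate}
\item \emph{Comparison of two points.} By \eqref{eq:moments}, $X(t)-\XM(t)$ is orthogonal in $L^2(P)$ to $\rho_1,\ldots,\rho_M$. So among all linear combinations of these scores, $\XM(t)$ is the closest to $X(t)$. For any $s\in\D$, $\XM(s)$ is another such combination, and therefore
\begin{equation}\label{eq:key}
e_M(t)\le\pn{X(t)-\XM(s)}\le\pn{X(t)-X(s)}+e_M(s).
\end{equation}

\item \emph{Finite cover.} Let $\varepsilon>0$. The sets $\{s\in\D:\pn{X(s)-X(u)}<\varepsilon/2\}$ with $u\in\D^+$ are open by \eqref{A2} and have positive measure by the definition of $\D^+$. Finitely many of them, $U_1,\ldots,U_K$, cover $\D^+$. Let $b:=\min_k|U_k|>0$, which does not depend on $M$. The mean of $e_M^2$ over $U_k$ is at most $\tau_M/b$, so some $s\in U_k$ has $e_M(s)^2\le\tau_M/b$. Using this $s$ in \eqref{eq:key} for all $t\in U_k$ gives
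\begin{equation}\label{eq:bound}
\sup\nolimits_{t\in\D^+}e_M(t)\le\varepsilon+(\tau_M/b)^{1/2}.
\end{equation}
\end{enumerate}
Letting $M\to\infty$ and then $\varepsilon\to0$ shows that $e_M\to0$ uniformly on $\D^+$. This proves the claim, since $\E\Vert X(\bt)-\XM(\bt)\Vert^2=\sum_{j=1}^pe_M(t_j)^2$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:sharp}]
Choose $j$ and $\delta>0$ such that $\{s\in\T_j:\Vert s-t_j\Vert<\delta\}$ has measure zero. With a symmetric random sign $\sigma$, put
\[
X^{(j)}(s):=\sigma\max\big(0,\,1-\Vert s-t_j\Vert/\delta\big),
\]
and let all other elements be zero. The regularity conditions are clear. Every realization vanishes almost everywhere, so all scores are zero and $\XM(\bt)=0$, whichever eigenfunctions and versions are chosen. On the other hand, $\Vert X(\bt)\Vert=1$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:Mercer}]
By \eqref{eq:moments} and the Cauchy-Schwarz inequality,
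\[
\Big|C(s,t)-\sum\nolimits_{m=1}^M\nu_m\psi_m(s)\psi_m(t)\Big|
=\Big|\E\big[\big(X(s)-\XM(s)\big)\big(X(t)-\XM(t)\big)\big]\Big|\le e_M(s)e_M(t),
\]
which tends to zero uniformly on $\D^+\times\D^+$. For $s=t\in\D^+$, the same identity now gives $e_M(t)^2=\sum_{m>M}\nu_m\psi_m(t)^2$. Hence $\sum_{m>M}\nu_m|\psi_m(s)\psi_m(t)|\le e_M(s)e_M(t)$ on $\D^+\times\D^+$, so the series of absolute values converges uniformly as well.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:finite}]
If the expansion of $X$ is finite, then $X$ lies almost surely in a fixed finite-dimensional subspace. Conversely, if $X$ lies almost surely in such a subspace, then $\Gamma$ vanishes on its orthogonal complement by \eqref{eq:Gamma} and so has finite rank. The same criterion applies to each $X^{(j)}$. Projections and finite products of finite-dimensional spaces are finite-dimensional, which proves the equivalence.

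For the formulae, note that by \eqref{eq:Gamma} a random function $L\theta$, with $L$ linear and $\theta$ a centered random vector with covariance matrix $Q$, has covariance operator $LQL^*$.
\begin{enumerate}
\item Put $Lu:=\sum_{n=1}^M\nu_n^{1/2}[u]_n\psi_n^{(j)}$ and $\theta_n:=\nu_n^{-1/2}\rho_n$. Then $X^{(j)}=L\theta$ and $Q=I$, so $\Gamma^{(j)}=LL^*$, while $A^{(j)}=L^*L$. For $\lambda>0$, the map $\lambda^{-1/2}L$ is an isometry from $\ker(L^*L-\lambda)$ onto $\ker(LL^*-\lambda)$, with inverse $\lambda^{-1/2}L^*$. This gives the eigenvalues and eigenfunctions. The scores follow from $X^{(j)}=\sum_{k=1}^M\rho_k\psi_k^{(j)}$.

\item Put $(Lc)^{(j)}:=\sum_{n=1}^{M_j}[c]_n^{(j)}\phi_n^{(j)}$. Then $L\colon\R^{M_+}\to\HH$ is an isometry and $X=L\xi$, so $\Gamma=LZL^*$. Thus $\Gamma$ vanishes on the orthogonal complement of the range of $L$, and $\Gamma L=LZ$. This gives the eigenvalues, $\psi_m=Lc_m$ and $\rho_m=\hs{L\xi}{Lc_m}=c_m^\top\xi$. \qedhere
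\end{enumerate}
\end{proof}

\end{document}
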